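# THE ORACLE COMPLEXITY OF LIPSCHITZ PSEUDOMONOTONE EQUILIBRIUM PROBLEMS ON A BOUNDED CONVEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equilibrium problems on a closed convex subset $C$ of the unit ball of a separable Hilbert space. The bifunction is 1-Lipschitz, convex in its second variable, and pseudomonotone on $C$. Nothing is assumed outside $C$. We introduce a geometric invariant $D_\delta(C)$, the cutting depth, and prove that the number of evaluations a deterministic algorithm needs to reduce the Minty gap to $\varepsilon<1/25$ lies between $D_{5\sqrt\varepsilon}(C)$ and $O\big((D_{\varepsilon^2/84}(C)+1)^3\log(1/\varepsilon)\big)$. Some algorithm, deterministic or randomized, has a uniform rate on $C$ if and only if the cutting depth is finite at every scale. In contrast to the monotone case, no dimension-free bound holds for all sets. At a fixed small accuracy the complexity has order $\log d$ on the $\ell^1$-ball of $\mathbb R^d$, has order $d$ on the worst polytopes, and is infinite on the $\ell^1$-ball of $\ell^2$. Only evaluations of the bifunction are counted.

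**Keywords.** Cutting depth; Equilibrium problem; Minty gap; Oracle complexity; Pseudomonotone bifunction.

## 1. Introduction

Throughout, $H$ is a separable real Hilbert space, $C$ is a nonempty closed convex subset of its closed unit ball, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The equilibrium problem [2] asks for $x^*\in C$ such that
$$f(x^*,y)\ge0\quad\text{for all }y\in C.\tag{EP}$$
Variational inequalities are the case $f(x,y)=\langle F(x),y-x\rangle$.

Rehman, Kumam, Shehu, Ozdemir and Kumam [1] proved that an inertial subgradient extragradient method converges strongly when $f$ is pseudomonotone on $C$ and satisfies Lipschitz-type and weak continuity conditions. Their method needs no constants of $f$, but their theorem gives no rate. For variational inequalities, Dang and Lan [3] obtained rates for the residual. However, pseudomonotonicity survives multiplication of $f(x,\cdot)$ by any positive factor depending on $x$, so the residual can be tiny far from every solution. We therefore use the Minty (dual) gap
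$$G(x)=\sup_{y\in C}f(y,x),$$
which is the standard convex measure of accuracy for monotone problems.

For monotone Lipschitz operators, $O(1/\varepsilon)$ evaluations give $G\le\varepsilon$, whatever the set $C$ and the dimension [4]. If one assumes only that a Minty solution exists, exponentially many evaluations in the dimension can be necessary [5, Proposition 6.10]. Pseudomonotone problems lie between these classes. For the related problem of quasiconvex minimization, normalized gradient methods have a dimension-free rate [6, 7]. That argument uses a full ball around the minimizer, and a Lipschitz quasiconvex function on $C$ need not have a Lipschitz quasiconvex extension [8]. This leaves the following question.

*If pseudomonotonicity is assumed only on the feasible set, as in [1], on which sets can (EP) be solved at a guaranteed rate, and at what cost?*

We answer it for Lipschitz bifunctions that are convex in the second variable. Theorem 3.1 determines the cost in terms of one invariant of $C$, up to a fixed power, a logarithm, and a polynomial change of scale. Corollary 3.1 gives a necessary and sufficient condition for a uniform rate. The same condition decides whether strong convergence can be made uniform when the gap grows quadratically. For a fixed small $\varepsilon$, Section 4 gives the following.

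| Feasible set | Evaluations needed |
|---|---|
| A set containing a ball of radius $r$ | bounded in terms of $r$ and $\varepsilon$ |
| The order interval $[-1,1]$ of $L^2[0,1]$ | bounded by a polynomial in $1/\varepsilon$ |
| The $\ell^1$-ball of $\mathbb R^d$ | of order $\log d$ |
| The worst polytope in the unit ball of $\mathbb R^d$ | of order $d$ |
| The $\ell^1$-ball of $\ell^2$ | infinite |

All Lipschitz constants refer to the Hilbert norm. The lower bounds already hold for gradients of smooth pseudoconvex functions.

The main difficulty is the upper bound. A point $y$ that certifies a large gap satisfies only the cuts generated in some unknown half-space, and there is no objective function with which to rank the iterates. We run many cutting-plane searches at once, each active on its own estimate of that half-space, and choose a common query by a fixed point theorem.

Several ingredients are borrowed. Our trees are a multiway geometric analogue of Littlestone's mistake trees [9], and the lower bound uses a resisting oracle [10]. The upper bounds use sleeping experts [11], experts that guess the mistakes of an online learner [12], a fixed point step as in [13], and a variant of Rado's centerpoint theorem [14]. To our knowledge, the characterization and the resulting dependence on the feasible set are new.

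Section 2 defines the invariant and collects lemmas. Section 3 contains the algorithms and the main theorem. Section 4 estimates the invariant for four families of sets.

## 2. Preliminaries

Let $\mathcal F(C)$ be the class of bifunctions that vanish on the diagonal and satisfy, for all points of $C$:

(C1) $f(x,y)\ge0$ implies $f(y,x)\le0$;

(C2) $|f(x,y)-f(x',y')|\le\|x-x'\|+\|y-y'\|$;

(C3) $f(x,\cdot)$ is convex.

Other radii and Lipschitz constants reduce to these by scaling. We write $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$ relative to $C$. It contains a vector of norm at most one, because $f(x,\cdot)$ has a convex 1-Lipschitz extension to $H$.

The gap $G$ is nonnegative, and it vanishes at every solution by (C1). Conversely, let $G(x)=0$ and $y_t=x+t(y-x)$. Then $0\le(1-t)f(y_t,x)+tf(y_t,y)$, so $f(y_t,y)\ge0$. Letting $t\downarrow0$ shows that $x$ is a solution.

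An algorithm knows $C$, and a *query* at $z\in C$ reveals the whole function $f(z,\cdot)$. Thus a proximal step costs one query. Let $N(C,\varepsilon)$ be the least number of queries with which a deterministic algorithm finds $x\in C$ with $G(x)\le\varepsilon$ for every $f\in\mathcal F(C)$. Define $N^{\rm ran}(C,\varepsilon)$ in the same way for randomized algorithms with success probability at least $1/2$.

A *$\delta$-cap* is a set $C(y,\delta)=\{x\in C:\|x-y\|\le\delta\}$ with $y\in C$.

**Definition 2.1.** A *$\delta$-tree of depth $m$ in* $Q\subset H$ is a finite rooted tree, with all leaves at depth $m$, whose edges are labelled by closed half-spaces so that:

(T1) at each node other than a leaf, the labels of the outgoing edges have no common point in $C$;

(T2) for each leaf, some $\delta$-cap lies in $Q$ and in every label on the path to that leaf.

Let $\operatorname{rk}_\delta(Q)$ be the supremum of the depths of such trees, or $-1$ if $Q$ contains no $\delta$-cap. The *cutting depth* of $C$ is $D_\delta=D_\delta(C)=\operatorname{rk}_\delta(H)$.

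The rank is nondecreasing in $Q$, and $D_\delta$ is nonincreasing in $\delta$.

**Lemma 2.1.** *If $0\le\operatorname{rk}_\delta(Q)<\infty$, there is $p_\delta(Q)\in C$ such that $\operatorname{rk}_\delta(Q\cap h)<\operatorname{rk}_\delta(Q)$ for every closed half-space $h$ that misses $p_\delta(Q)$.*

*Proof.* Consider the half-spaces $h$ with $\operatorname{rk}_\delta(Q\cap h)=\operatorname{rk}_\delta(Q)$. If finitely many of them had no common point in $C$, joining their trees to a new root would give a deeper tree in $Q$. By weak compactness, they all have a common point in $C$. □

If the rank is $-1$, we let $p_\delta(Q)$ be any point of $C$.

**Lemma 2.2.** *Let $D=D_\delta<\infty$, and let $Y_1,\dots,Y_n$ be $\delta$-caps with weights $\mu_i\ge0$ of total $|\mu|$. Call an index set $S$ heavy if $\sum_{i\notin S}\mu_i<|\mu|/(D+1)$. Then*
$$Z(\mu)=C\cap\bigcap_{S\ \rm heavy}\operatorname{conv}\bigcup_{i\in S}Y_i$$
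*is nonempty, convex and weakly compact. If a convex set $Q$ misses a point of $Z(\mu)$, the caps not contained in $Q$ have total weight at least $|\mu|/(D+1)$.*

*Proof.* Each hull is weakly compact, so it is an intersection of closed half-spaces. Suppose that $Z(\mu)$ is empty. Then finitely many closed half-spaces, each containing the caps of some heavy set, have no common point in $C$. Use them as the outgoing labels at every node of a tree of depth $D+1$. Any $D+1$ heavy sets share an index, so (T2) holds. This contradicts the definition of $D$.

If the last assertion failed, $\{i:Y_i\subset Q\}$ would be heavy, and hence $Z(\mu)\subset Q$. □

**Lemma 2.3.** *If $D=D_\delta<\infty$, then $C$ lies within distance $\eta=6(D+1)\delta$ of an affine subspace of dimension at most $D$.*

*Proof.* Suppose not, and put $k=D+1$. Choose a $k$-simplex in $C$ whose volume exceeds half the supremum of such volumes. Each of its heights exceeds $\eta/2$, since any vertex can be replaced by a point of $C$ at distance more than $\eta$ from the affine hull of the others.

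Extend the barycentric coordinates $\lambda_0,\dots,\lambda_k$ to $H$ by orthogonal projection. They are $2/\eta$-Lipschitz, so on a $\delta$-cap they differ from their values at its center by at most $1/(3k)$. At level $i=1,\dots,k$, use the labels $\{\lambda_i\le1/(3k)\}$ and $\{\lambda_i\ge2/(3k)\}$. The points of the simplex with $\lambda_1,\dots,\lambda_k\in\{0,1/k\}$ verify (T2). This is a $\delta$-tree of depth $D+1$, a contradiction. □

**Lemma 2.4.** *Let $0<\delta<1$, and let $a$ be continuous and affine with $\max_Ca=1$. If $a\le0$ on $C(y,3\delta)$, then $a\le-\delta$ on $C(y,\delta)$.*

*Proof.* Take $x\in C$ with $a(x)=1$. If $w\in C(y,\delta)$, then $(1-\delta)w+\delta x\in C(y,3\delta)$. Hence $(1-\delta)a(w)+\delta\le0$. □

**Lemma 2.5.** *Let $f\in\mathcal F(C)$ and $f(y,x)>0$. There is $\ell=\langle v,\cdot\rangle+b$, with $\|v\|\le1$, $|b|\le1$ and $\ell(x)=f(y,x)$, such that for all $z\in C$, $g\in\partial_2f(z,z)$ and $\rho>0$,*
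$$\ell(z)>\rho\quad\Longrightarrow\quad\langle g,w-z\rangle<0\ \text{ for all }w\in C(y,\rho).\tag{2.1}$$

*Proof.* Let $\ell$ be an affine minorant of $f(y,\cdot)$ that is exact at $x$ and has $\|v\|\le1$. Since $\ell(y)\le0<\ell(x)$, it vanishes somewhere in $C$, so $|b|\le1$.

If $\ell(z)>\rho$ and $w\in C(y,\rho)$, then $f(w,z)\ge f(y,z)-\rho>0$. By (C1), $f(z,w)<0$, and $\langle g,w-z\rangle\le f(z,w)$. □

## 3. Main Results

We give two algorithms, for large and for small cutting depth. Each uses one subgradient per query, and only its direction, so neither needs the Lipschitz constant. Each maintains a finite weighted family of *trials*. Put $\psi(t)=\min\{1,\max\{0,t\}\}$.

**Algorithm 3.1.**

**Step 0.** Choose integers $N\ge3$ and $1\le m\le N$ with $D_{2^{-m}}<\infty$. The trials are the pairs $e=(k,s)$ with $1\le k\le m$ and $s\in\{-1,0,1\}^N$. Set
$$\delta_e=2^{-k},\qquad w_e=N^{-|s|},\qquad\ell_e=0,\qquad Q_e=H,$$
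where $|s|$ counts the nonzero entries of $s$. Add a trial $0$ with $w_0=1$, $\sigma_0\equiv1$ and $p_0=\sum_{i\ge1}2^{-i}x_i$, where $\{x_i\}$ is dense in $C$. Perform Steps 1–3 for $n=1,\dots,N$.

**Step 1.** For $e\ne0$, put $p_e=p_{\delta_e}(Q_e)$. Put $\sigma_e(z)=\psi(\ell_e(z)/\delta_e-4)$ if $s_n=0$, and $\sigma_e\equiv0$ otherwise. Find $z_n\in C$ such that
$$\sum_ew_e\sigma_e(z_n)(p_e-z_n)=0.\tag{3.1}$$

**Step 2.** Take $g_n\in\partial_2f(z_n,z_n)$ and put $\omega_n=\max_{x\in C}\langle g_n,x-z_n\rangle$. If $\omega_n=0$, stop and return $z_n$. Otherwise put $a_n(x)=\langle g_n,x-z_n\rangle/\omega_n$.

**Step 3.** Multiply each $w_e$ by $1-\frac12\sigma_e(z_n)a_n(p_e)$. For $e\ne0$, replace $Q_e$ by $Q_e\cap\{a_n\le-\delta_e\}$ if $\sigma_e(z_n)>0$, and add $\frac12s_n\delta_e(\langle z_n,\cdot\rangle+1)$ to $\ell_e$.

**Step 4.** Return $\bar z=\frac1N\sum_{n=1}^Nz_n$.

**Lemma 3.1.** *For $f\in\mathcal F(C)$, Algorithm 3.1 is well defined. It returns either a solution or a point $\bar z$ with*
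$$G(\bar z)\le6\cdot2^{-m}+\frac1N\Big(18\sum_{k=1}^mD_{2^{-k}}+136\cdot4^m\log N\Big).\tag{3.2}$$

*Proof.* Since $a_n\le1$ on $C$, every multiplier in Step 3 is at least $1/2$. In particular, $w_0$ stays positive. Thus
$$z\mapsto\frac{\sum_e w_e\sigma_e(z)p_e}{\sum_e w_e\sigma_e(z)}$$
maps the polytope $\operatorname{conv}\{p_e\}$ continuously into itself, and Brouwer's theorem gives (3.1).

Suppose that $\omega_n=0$. The function $\langle g_n,\cdot-z_n\rangle$ is then nonpositive on $C$, and by (3.1) it vanishes at $p_0$. It therefore vanishes at every $x_i$, hence on $C$. So $f(z_n,\cdot)\ge0$ and $z_n$ is a solution.

Assume now that the algorithm does not stop early. By (3.1), the total weight is constant. It equals
$$1+m(1+2/N)^N\le9N\le N^3.\tag{3.3}$$

Fix $y$ with $f(y,\bar z)>0$, and take $\ell$ from Lemma 2.5 with $x=\bar z$. Fix $k\le m$, put $\delta=2^{-k}$, and let $A_k$ be the number of indices $n$ with $\ell(z_n)\ge6\delta$. We bound $A_k$ by following one trial $e=(k,s)$.

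The points $z_1,\dots,z_N$ are now fixed, and the function $\ell_e$ used in round $n$ depends on $s$ only through $s_1,\dots,s_{n-1}$. We may therefore define $s$ recursively. Let $s_n$ be the sign of $(\ell-\ell_e)(z_n)$ if its absolute value exceeds $\delta$, and let $s_n=0$ otherwise.

Identify affine functions with vectors of $H\times\mathbb R$. Initially $\|\ell-\ell_e\|^2\le2$. Since $\|(z_n,1)\|^2\le2$, each nonzero $s_n$ lowers this quantity by at least $\delta^2-\delta^2/2$. Hence $|s|\le4\delta^{-2}$.

If $\sigma_e(z_n)>0$, then $s_n=0$ and $\ell_e(z_n)>4\delta$, so $\ell(z_n)>3\delta$. By (2.1) and Lemma 2.4, $a_n\le-\delta$ on $C(y,\delta)$. Consequently $Q_e$ always contains $C(y,\delta)$, and its rank stays nonnegative.

Call round $n$ a *loss* if $\sigma_e(z_n)>0$ and $a_n(p_e)>-\delta$. By Lemma 2.1, a loss lowers the rank of $Q_e$, so there are at most $D_\delta$ losses. In every other round, $w_e$ does not decrease.

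If $\ell(z_n)\ge6\delta$ and $s_n=0$, then $\sigma_e(z_n)=1$. Unless such a round is a loss, it multiplies $w_e$ by at least $1+\delta/2$. Thus (3.3) gives
$$N^{-4/\delta^2}\,2^{-D_\delta}\,(1+\delta/2)^{A_k-D_\delta-4/\delta^2}\le N^3.$$
Using $\log(1+\delta/2)\ge\delta/3$ and $\delta\le1/2$, we obtain
$$\delta A_k\le(\delta+3\log2)D_\delta+4\delta^{-1}+(9+12\delta^{-2})\log N\le3D_\delta+17\delta^{-2}\log N.\tag{3.4}$$

Finally, $\ell\le2$ on $C$, so
$$\ell(z_n)\le6\cdot2^{-m}+\sum_{k=1}^m6\cdot2^{-k}\,\mathbf 1\{\ell(z_n)\ge6\cdot2^{-k}\}.$$
Average over $n$ and apply (3.4). Since $\ell(\bar z)=f(y,\bar z)$, this proves (3.2). □

To prepare the second algorithm, let $D=D_\delta<\infty$ and suppose that $\eta=6(D+1)\delta\le1$. Let $\Pi$ be the orthogonal projection onto the direction space of the subspace in Lemma 2.3. Then $\|(I-\Pi)(x-x')\|\le2\eta$ for $x,x'\in C$.

Every subset of the unit ball of $\Pi H$ has an $\eta$-net of at most $(3/\eta)^D$ points. Lifting a net of $\Pi C$ gives a $3\eta$-net $\mathcal Y\subset C$ of that size.

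Next fix $x_1\in C$. If $\|v\|\le1$ and $|b|\le1$, then $\langle v,\cdot\rangle+b$ differs on $C$ by at most $2\eta$ from $\langle\Pi v,\cdot\rangle+b'$, where $b'=b+\langle v,(I-\Pi)x_1\rangle\in[-2,2]$. Taking $\eta$-nets for $\Pi v$ and $b'$ gives a family $\mathcal L$ of at most $(3/\eta)^{D+1}$ affine functions that approximates every such function within $4\eta$ on $C$.

**Algorithm 3.2.**

**Step 0.** Choose an integer $N>4(D+1)^3\log(3/\eta)$. The trials are the pairs $e=(y_e,\ell_e)\in\mathcal Y\times\mathcal L$. Set
$$w_e=1,\qquad Y_e=C(y_e,\delta),\qquad\sigma_e(z)=\psi(\ell_e(z)/\eta-8).$$
Perform Steps 1–3 for $n=1,\dots,N$.

**Step 1.** Give $Y_e$ the weight $\mu_e(z)=w_e\sigma_e(z)$, and find $z_n\in Z(\mu(z_n))$.

**Step 2.** Take $g_n\in\partial_2f(z_n,z_n)$ and put $H_n=\{x:\langle g_n,x-z_n\rangle<0\}$.

**Step 3.** Multiply each $w_e$ by
$$1+\sigma_e(z_n)\Big(\frac1{D+1}-\mathbf 1\{Y_e\not\subset H_n\}\Big).$$

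**Step 4.** Apply Lemma 2.2 to the caps $C(z_n,\delta)$, $1\le n\le N$, with unit weights. Return any point $\bar z$ of the resulting set.

**Lemma 3.2.** *For $f\in\mathcal F(C)$, Algorithm 3.2 is well defined and $G(\bar z)\le14\eta$.*

*Proof.* The weights stay positive, and $\mu(\cdot)$ is weakly continuous. If $x\in C\setminus Z(\mu(z))$, then $x$ lies outside the hull associated with some set that is heavy for $\mu(z)$. Both conditions are weakly open, so $z\mapsto Z(\mu(z))$ has a weakly closed graph. Its values are nonempty and convex by Lemma 2.2. A map with these properties on a compact convex subset of a Hausdorff locally convex space has a fixed point [15], so Step 1 is possible.

Since $z_n\notin H_n$, Lemma 2.2 shows that Step 3 does not increase the total weight. The total therefore never exceeds $(3/\eta)^{2D+1}$.

Fix $y$ with $f(y,\bar z)>0$ and take $\ell$ from Lemma 2.5. Choose $e$ with $\|y-y_e\|\le3\eta$ and $|\ell-\ell_e|\le4\eta$ on $C$. If $\sigma_e(z_n)>0$, then $\ell(z_n)>4\eta$, and (2.1) gives
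$$Y_e\subset C(y,4\eta)\subset H_n.$$
Hence $w_e$ never decreases. It is multiplied by $1+1/(D+1)$ whenever $\ell(z_n)\ge13\eta$. The number of these rounds is thus at most
$$4(D+1)^2\log(3/\eta)<\frac N{D+1}.$$
In every other round, $C(z_n,\delta)\subset\{\ell\le14\eta\}$. By Lemma 2.2, this convex set contains $\bar z$. So $f(y,\bar z)\le14\eta$. □

For the lower bounds, we turn each leaf of a tree into a problem.

**Lemma 3.3.** *Let $0<\delta<1$ and $\gamma>0$, and take a $\delta$-tree of depth $m\ge1$, with each label written as $\{a\le0\}$ for an affine function $a$. To each leaf, with functions $a_1,\dots,a_m$ along its path and cap $C(y,\delta)$, one can assign an orthogonal projection $\Pi$ and a $C^1$ function $\varphi$ with the following properties. Here $F=\nabla\varphi$ and $r(x)=\|\Pi(x-y)\|$.*

(a) *$F$ is 2-Lipschitz on $C$, $F(y)=0$, and $f(x,w)=\frac15\langle F(x),w-x\rangle$ belongs to $\mathcal F(C)$.*

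(b) *If $z\in C$ and $a_k(z)\ge\gamma$, then $r(z)\ge\delta$, and $\varphi(z)$ and $F(z)$ depend only on the first $k$ edges of the path.*

(c) *$G(x)\ge r(x)\min\{r(x),\delta\}/20$ on $C$.*

*One may take $\Pi=I$. Alternatively, one may take $\Pi$ of finite rank, and then $F$ is weak-to-norm continuous on $C$.*

*Proof.* We choose $\Pi$ so that
$$x\in C,\ r(x)<\delta\quad\Longrightarrow\quad a_k(x)\le0\ \text{ for all }k.\tag{3.5}$$
The identity has this property. For a finite-rank choice, note that the convex set $\{x\in C:a_k(x)>0\}$ has distance at least $\delta$ from $y$. So there is a unit vector $u_k$ with $\langle u_k,x-y\rangle\ge\delta$ on it. Project onto the span of the $u_k$.

Let $\nu(t)$ equal $0$ for $t\le-1$, $(t+1)^2/4$ for $|t|\le1$, and $t$ for $t\ge1$. The function $M(s,t)=t+\nu(s-t)$ is convex, is nondecreasing in each variable, and has a Lipschitz gradient. Define
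$$q_{m+1}=\tfrac12r^2,\qquad q_k=M(\Lambda_ka_k-1,\,q_{k+1}),\quad k=m,\dots,1.$$
Choose $\Lambda_k$, the same for all leaves, so that $\Lambda_k\gamma\ge2+\sup_Cq_{k+1}$ for every leaf. Each $q_k$ is convex and nonnegative, and its gradient is Lipschitz on $C$.

Choose $\tau>0$, again the same for all leaves, so that $\tau\nabla q_1$ is 1-Lipschitz and has norm at most $1/2$ on $C$. With $\beta(t)=\max\{0,\min\{t,\delta-t\}\}$, put
$$\varphi(x)=\tau q_1(x)+\int_0^{r(x)}\beta(t)\,dt.$$
Then
$$F(x)=\tau\nabla q_1(x)+\frac{\beta(r(x))}{r(x)}\Pi(x-y),$$
where the quotient is $1$ when $r(x)=0$.

The last term is 1-Lipschitz. Indeed, $\beta$ is 1-Lipschitz and $0\le\beta(t)\le t$, so for unit vectors $u,u'$ and $t,t'\ge0$,
$$\|\beta(t)u-\beta(t')u'\|^2=(\beta(t)-\beta(t'))^2+\beta(t)\beta(t')\|u-u'\|^2\le\|tu-t'u'\|^2.$$
Thus $F$ is 2-Lipschitz and $\|F\|\le1$ on $C$, which gives (C2). Condition (C3) is clear.

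If $x\in C$ and $r(x)<\delta$, then (3.5) gives $\nabla q_1(x)=\nabla q_{m+1}(x)=\Pi(x-y)$. If $r(x)\ge\delta$, then $F(x)=\tau\nabla q_1(x)$. Hence, on $C$, the operator $F$ is a pointwise positive multiple of the monotone operator $\nabla q_1$. This gives (C1), and (a) follows.

Let $a_k(z)\ge\gamma$. Then $r(z)\ge\delta$ by (3.5), so the integral term equals $\delta^2/4$ and has zero gradient at $z$. By the choice of $\Lambda_k$, the functions $q_k$ and $\Lambda_ka_k-1$ have the same value and gradient at $z$. The recursion now gives (b).

For (c), let $r=r(x)>0$, $t=\min\{r,\delta\}/2$ and $w=y+(t/r)(x-y)$. Then $F(w)=(1+\tau)\Pi(w-y)$, so $5f(w,x)\ge t(r-t)\ge tr/2$. □

Say that an output $x$ *succeeds* on a leaf if $r(x)<\delta$. By (c), this is necessary for $G(x)<\delta^2/20$. In the next lemma, a query may reveal both $\varphi(z)$ and $F(z)$.

**Lemma 3.4.** *Consider the problems of Lemma 3.3.*

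(a) *For small enough $\gamma$, a deterministic algorithm that succeeds on every leaf needs at least $m$ queries.*

(b) *Suppose that the outgoing edges at each node carry probabilities under which $a(z)\ge\gamma$ has probability at least $\rho>0$, for every $z\in C$. If a randomized algorithm with $N$ queries succeeds on every leaf with probability at least $1/2$, then $N+1\ge\rho(m+1)/2$.*

*Proof.* (a) By (T1), weak compactness and finiteness of the tree, there is $\gamma>0$ such that at each node the maximum of the outgoing functions is at least $\gamma$ on $C$. Start at the root. When the algorithm presents $z$, descend along an edge with $a(z)\ge\gamma$. By Lemma 3.3(b), the answer is the same for all leaves below that edge. After fewer than $m$ queries we can treat the output in the same way, and it fails on every remaining leaf.

(b) Draw a leaf using the given probabilities. Let $z_1,\dots,z_N$ be the queries and $z_{N+1}$ the output. Put $k_0=0$. Let $k_n$ be the first level $k>k_{n-1}$ with $a_k(z_n)\ge\gamma$, or $m+1$ if there is none.

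While $k_{n-1}\le m$, Lemma 3.3(b) shows that $z_n$ is determined by the random seed and the first $k_{n-1}$ edges. Each further edge then ends the search for $k_n$ with conditional probability at least $\rho$. Hence $\mathbb E(k_n-k_{n-1})\le1/\rho$.

Success forces $k_{N+1}=m+1$. By Markov's inequality, its probability is at most $(N+1)/(\rho(m+1))$. □

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. For every nonempty closed convex subset $C$ of the unit ball of a separable Hilbert space, and every $0<\varepsilon<1/25$, the class $\mathcal F(C)$ satisfies*
$$D_{5\sqrt\varepsilon}\ \le\ N(C,\varepsilon)\ \le\ c\,\big(D_{\varepsilon^2/84}+1\big)^3\log\frac1\varepsilon.\tag{3.6}$$
*Moreover,*
$$N(C,\varepsilon)\le c\Big(\frac{D_{\varepsilon/24}}{\varepsilon}+\frac1{\varepsilon^3}\Big)\log\frac1\varepsilon\tag{3.7}$$
*and*
$$N^{\rm ran}(C,\varepsilon)+1\ge\tfrac56\sqrt\varepsilon\,D_{15\sqrt\varepsilon}.\tag{3.8}$$

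*Proof.* For the upper bounds, we may assume that their right-hand sides are finite. Choose $m$ with $\varepsilon/24<2^{-m}\le\varepsilon/12$. The first term of (3.2) is at most $\varepsilon/2$. So is the second, once $N$ has the order stated in (3.7). This proves (3.7).

Next put $\delta=\varepsilon^2/84$ and $D=D_\delta$.

*Case 1: $D+1>1/\varepsilon$.* Since $D_{\varepsilon/24}\le D$, the upper bound in (3.6) follows from (3.7).

*Case 2: $D+1\le1/\varepsilon$.* Now $\varepsilon^2/14\le\eta\le\varepsilon/14$, and the upper bound follows from Lemma 3.2.

For the lower bounds, put $\delta=5\sqrt\varepsilon$, so that $\varepsilon<\delta^2/20$. Lemma 3.4(a), applied to each $\delta$-tree, gives the lower bound in (3.6).

To prove (3.8), take a $3\delta$-tree. Delete every edge whose label contains $C$, together with its subtree. This preserves (T1). Scale the remaining functions so that $\max_Ca=1$.

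At a node with outgoing functions $a^1,\dots,a^j$, the convex set $\{(a^i(z))_i:z\in C\}$ misses the nonpositive orthant. Separation gives probabilities $\pi_i$ with $\sum_i\pi_ia^i\ge0$ on $C$. Since $a^i\le1$ on $C$, the event $a^i(z)\ge-\delta/2$ has probability at least $\delta/(2+\delta)\ge\delta/3$ for each $z\in C$.

By Lemma 2.4, the labels $\{a+\delta\le0\}$ form a $\delta$-tree. Apply Lemma 3.4(b) to it with $\gamma=\delta/2$ and $\rho=\delta/3$. □

**Corollary 3.1.** *For $C$ as in Theorem 3.1, the following are equivalent.*

(i) *$D_\delta(C)<\infty$ for every $\delta>0$.*

(ii) *$N(C,\varepsilon)<\infty$ for every $\varepsilon>0$.*

(iii) *$N^{\rm ran}(C,\varepsilon)<\infty$ for every $\varepsilon>0$.*

(iv) *For all $\kappa,\varepsilon>0$, some deterministic algorithm with a bounded number of queries finds a point within $\varepsilon$ of $x^*$, whenever $f\in\mathcal F(C)$ has a solution $x^*$ with $G(x)\ge\kappa\|x-x^*\|^2$ on $C$.*

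*Proof.* Theorem 3.1 gives the equivalence of (i), (ii) and (iii). Clearly (ii) implies (iv).

Suppose that $D_\delta=\infty$, where we may assume $\delta<1$. With $\Pi=I$, the problems of Lemma 3.3 satisfy $G(x)\ge(\delta/40)\|x-y\|^2$. By Lemma 3.4(a), no bounded number of queries locates $y$ within $\delta/2$. So (iv) fails. □

**Corollary 3.2.** *Let $F:C\to H$ be pseudomonotone and $L$-Lipschitz on $C$, with $\|F\|\le B$. Run Algorithm 3.1 with $g_n=F(z_n)$. For its output $x$, the quantity $\sup_{y\in C}\langle F(y),x-y\rangle$ is at most $2L+B$ times the right-hand side of (3.2).*

*If some $D_\delta(C)$ is infinite, no algorithm has a uniform rate for this quantity, even among weak-to-norm continuous gradients with $L=2$ and $B=1$.*

*Proof.* Apply Lemma 3.1 to $\langle F(x),y-x\rangle/(2L+B)$. For the second assertion, use finite-rank projections in the proof of the lower bounds. □

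**Remark 3.1.** The lower bounds also cover methods that evaluate the operator outside $C$, such as the method of [1]. Extend $F$ to $H$ by $F\circ P_C$, where $P_C$ is the metric projection. The extension is 2-Lipschitz, so its bifunction satisfies the Lipschitz-type condition of [1]. A query at $x$ reveals no more than a query at $P_Cx$.

**Remark 3.2.** Algorithms 3.1 and 3.2 economize on queries only. Their auxiliary work involves exponentially many trials and a fixed point problem. We do not claim that the powers and scales in (3.6) are sharp.

## 4. Test Problems

We now estimate the cutting depth of concrete sets, with $0<\delta<1$.

All upper estimates use the same descent. Given a $\delta$-tree of depth $m$, choose $z_k\in C$ at the current node and follow an edge whose label misses $z_k$. Let $n_k$ be the outer normal of that label. The cap at the final leaf satisfies
$$\langle n_k,z_k-w\rangle>0\quad\text{for all }w\in C(y,\delta)\text{ and }k\le m.\tag{4.1}$$

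We also use the following standard estimate. Let $C'\subset C$ be closed and convex, and let $z_1=P_{C'}0$ and $z_{k+1}=P_{C'}(z_k-\eta d_k)$ with unit vectors $d_k$. If some $y'\in C'$ satisfies $\langle d_k,z_k-y'\rangle\ge\eta$ for all $k\le m$, then each step lowers $\|z_k-y'\|^2$ by at least $\eta^2$. Hence
$$m\le\eta^{-2}.\tag{4.2}$$

**Problem 4.1 (sets with interior).** Suppose that $C$ contains a ball of radius $r$. The cap $C(y,\delta)$ contains $y+\frac\delta2(C-y)$, and hence a ball of radius $r\delta/2$. By (4.1) and (4.2) with $d_k=n_k/\|n_k\|$,
$$D_\delta\le4(r\delta)^{-2}.$$
After scaling, this covers the feasible sets of Problems 4.1, 4.3 and 4.4 in [1].

**Problem 4.2 (pointwise constraints).** Let $C=\{x\in L^2[0,1]:|x|\le1\text{ a.e.}\}$. This set is not compact and has empty interior. Nevertheless,
$$D_\delta\le64\delta^{-4},\qquad\text{so}\qquad N(C,\varepsilon)=O\big(\varepsilon^{-5}\log(1/\varepsilon)\big).$$

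To see this, put $t=\delta/4$, $C'=(1-t)C$ and $y'=(1-t)y$. Let $z\in C'$ and $n$ satisfy (4.1). Choose a set $A$ of measure $t^2$ and a number $\tau\ge0$ such that $|n|\ge\tau$ on $A$ and $|n|\le\tau$ off $A$. Put $n'=n\mathbf 1_{A^c}$.

Let $w=\operatorname{sgn}n$ on $A$ and $w=y'+t\operatorname{sgn}n$ off $A$. Then $w\in C$ and $\|w-y\|^2\le8t^2\le\delta^2$. So (4.1) gives
$$\langle n',z-y'\rangle>t\big(t^2\tau+\|n'\|_{L^1}\big)\ge2t^2\sqrt{\tau\|n'\|_{L^1}}\ge2t^2\|n'\|.$$
In particular, $n'\ne0$. Since $n'$ does not depend on $y$, we can apply (4.2) with $d_k=n_k'/\|n_k'\|$ and $\eta=\delta^2/8$.

**Problem 4.3 (the $\ell^1$-ball).** Let $C=\{x\in\mathbb R^d:\|x\|_1\le1\}$, with the Euclidean norm on $\mathbb R^d$. Then
$$D_{1/4}\ge\lfloor\log_2d\rfloor,\qquad D_\delta\le8\delta^{-2}\log(2d).$$

For the lower bound, start with $2^{\lfloor\log_2d\rfloor}$ indices. At each node, split the current indices into halves $S_+$ and $S_-$ and use the two labels
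$$\Big\{x:\ \pm\Big(\sum_{j\in S_+}x_j-\sum_{j\in S_-}x_j\Big)\ge\frac12\Big\}.$$
On $C(e_i,1/4)$ we have $x_i\ge3/4$ and $\sum_{j\ne i}|x_j|\le1/4$, so (T2) holds.

For the upper bound, normalize $\|n_k\|_\infty=1$. The cap contains $y'+\frac\delta2C$ with $y'=(1-\delta/2)y$, so $\langle n_k,z_k-y'\rangle>\delta/2$. Choosing $z_k$ by exponential weights on the $2d$ vertices gives
$$\sum_{k\le m}\langle n_k,z_k-y'\rangle\le\sqrt{2m\log(2d)}$$
by [16, Theorem 2.2]. The bound follows.

Thus $N(C,\varepsilon)$ has order $\log d$ for each fixed $\varepsilon<1/320$. For the $\ell^1$-ball of $\ell^2$, the same trees have arbitrary depth, and Lemma 3.4(b) applies with $\rho=1/2$. There $N(C,\varepsilon)=N^{\rm ran}(C,\varepsilon)=\infty$ for all $\varepsilon<1/320$.

**Problem 4.4 (the worst sets in $\mathbb R^d$).** Every admissible $C\subset\mathbb R^d$ satisfies
$$D_\delta\le3d\log(2/\delta).\tag{4.3}$$
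Indeed, work in the affine hull of $C$, and let $z_k$ be the centroid of the intersection of $C$ with the earlier labels. By Grünbaum's theorem [17], a half-space missing the centroid retains at most the fraction $1-1/e$ of the volume. A cap has at least the fraction $(\delta/2)^d$ of the volume of $C$. This gives (4.3).

We show that this order is attained. Let $p,q\ge1$ be integers and $\theta=2^{-p}$. The unit ball of $\mathbb R^q$ contains $\theta^{-q}$ points at mutual distance at least $\theta$. Lift them to the upper unit hemisphere of $\mathbb R^{q+1}$, and index the resulting vectors $u_s$ by $s\in\{0,\theta,\dots,1-\theta\}^q$. Put
$$y_s=\tfrac12\big(u_s,\ s/\sqrt q\big),\qquad C=\operatorname{conv}\{y_s\}\subset\mathbb R^{2q+1},\qquad\delta=\theta^3/16.$$
If $x=\sum_t\lambda_ty_t\in C(y_s,\delta)$, then
$$\delta\ge\langle(u_s,0),y_s-x\rangle\ge(1-\lambda_s)\theta^2/4.$$
Hence $1-\lambda_s\le\theta/4$, and the rescaled coordinate $\sum_t\lambda_tt_j$ of $x$ differs from $s_j$ by at most $\theta/4$. Bisecting the possible values of each of the $q$ coordinates in turn gives a binary $\delta$-tree of depth $pq$.

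Now let $d\ge3$ and $\varepsilon\le2^{-19}$. Take $q=\lfloor(d-1)/2\rfloor$ and $p=\lfloor(\log_2(1/\varepsilon)-13)/6\rfloor$. Then $\varepsilon<\delta^2/20$, and Lemma 3.4(a) gives
$$N(C,\varepsilon)\ge pq\ge\frac{d\log_2(1/\varepsilon)}{100}.$$
Lemma 3.4(b) gives $N^{\rm ran}(C,\varepsilon)+1\ge pq/4$. Together with (3.7) and (4.3), this shows that for each fixed $\varepsilon\le2^{-19}$, the worst-case complexity over closed convex subsets of the unit ball of $\mathbb R^d$ has order exactly $d$.
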